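\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Path operators for historical claims problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extension operator turns rules for claims problems into rules for claims problems with history. Gon\c{c}alves-Dosantos et al.\ (2025) characterized one such operator by two axioms that compare amounts across agents. We weaken their axioms to a pair that makes no such comparison, and characterize the resulting family of \emph{path operators}. For each consistent and resource monotonic rule, the family yields exactly one consistent extension. Out of fourteen standard axioms, this extension satisfies every one that is satisfied by any \emph{admissible} extension of the rule, that is, any extension meeting two minimal requirements of respect for history. An admissible operator can preserve at most eleven of the axioms on these rules, and at most eight on all rules. We construct one that attains both bounds. In contrast, among rules that treat equals equally, the original operator yields a consistent extension only for constrained equal awards, in which case it ignores history.
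\end{abstract}

\noindent\textbf{\textit{JEL numbers}}\textit{: D63.}\medskip

\noindent\textbf{\textit{Keywords}}\textit{: claims, history, operators, consistency, monotone paths.}

\section{Introduction}

In the claims problem of \cite{ONeill}, a divisible endowment must be shared among agents who together claim more than there is. A rule proposes a division for every such problem, and rules are compared through the axioms they satisfy.\footnote{See \cite{Thomson19} for a comprehensive account.} When the same agents are rationed repeatedly, they come to each new problem with arrears from earlier ones. The question is then how a rule designed for a single period should take those arrears into account.

\cite{GMMS}, henceforth GMMS, answer with their \emph{historical operator}. It adds arrears to present claims and applies the given rule to the sums. Awards are then capped at present claims, and the amount released is shared as equally as the caps allow. Their main theorem characterizes this operator by two axioms, \emph{balanced treatment} and \emph{non-arbitrariness}. They also test it against fourteen standard axioms, and find that it loses consistency, population monotonicity, claims monotonicity and composition up, among others. In this paper we generalize their characterization and determine which of these losses can be avoided.

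The study of operators, and of the axioms they preserve, goes back to \cite{TY}. Extension operators have been developed for baselines \citep{Hougaard}, for indices of past awards \citep{MV} and, with two agents, for exclusion thresholds \citep{Calo}. These papers examine particular operators or families of them. We also ask what the best operator could achieve. For this question to make sense, the operator that simply disregards history must be excluded. We thus call an operator \emph{admissible} if it implements the tentative awards whenever they are feasible, and fully honors any agent whose tentative award covers his present claim. The historical operator is admissible.

Our constructions truncate a monotone path at the claims. This device is due to \cite{Moulin99}, and \cite{Stovall} characterized the claims rules it generates. Their results rely on changes in the endowment and in the population. Here the path may depend on the rule, the population, the endowment and the history-adjusted claims, and the family is characterized with all four held fixed.

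We begin with a \emph{direct approach}. Call a rule \emph{regular} if it is consistent and resource monotonic, as the four classical rules are. Our \emph{continuation operator} distributes the released amount by moving further along the rule's own path of awards. On regular rules, it recovers the four axioms mentioned above (Theorem \ref{thm:preserve}). Moreover, for each regular rule, no admissible operator delivers any of the fourteen axioms that this one misses (Theorem \ref{thm:limits}). Modified on the non-regular rules, it is also optimal on the full domain. The number of axioms preserved is as follows.\footnote{Theorem 1 in GMMS lists eight axioms as preserved by the historical operator. One of them, order preservation in losses, is not preserved in the form they state it. See the first example in the proof of Theorem \ref{thm:limits}.}

\begin{center}
\begin{tabular}{lcc}
\toprule
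 & All rules & Regular rules\\
\midrule
Historical operator & 7 & at most 8\\
Operator of Theorem \ref{thm:preserve} & 8 & 11\\
Upper bound for admissible operators & 8 & 11\\
\bottomrule
\end{tabular}
\end{center}

We also identify all rules whose image under the historical operator is population monotonic (Theorem \ref{thm:rigid}). Under equal treatment of equals, that image is population monotonic, or consistent, only for constrained equal awards.

We then turn to an \emph{axiomatic approach}, which gives our main result (Theorem \ref{thm:main}). \emph{Clean slate} asks that the rule be left unchanged when there are no arrears. \emph{Ordinal balance} asks that comparable problems can be ranked, without cycles, by how generously they treat rationed agents. Both follow from the axioms of GMMS, and together they characterize the path operators. Adding balanced treatment singles out the historical operator, so the theorem of GMMS is a special case. Adding consistency instead singles out the continuation operator on regular rules. Finally, a rule that treats equals equally has a consistent admissible extension only if it is regular (Theorem \ref{thm:converse}).

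Section 2 sets out the model. Section 3 defines the operators and studies preservation. Section 4 contains the characterizations, and Section 5 some closing comments.

\section{Model and basic concepts}

\subsection{Claims problems}

A population $N$ is a nonempty finite subset of $\mathbb{N}$. For $z\in\mathbb{R}^N$ and $M\subseteq N$, we write $z_M$ for the restriction of $z$ to $M$, and $z(M)=\sum_{i\in M}z_i$. Inequalities, minima and maxima of vectors are coordinatewise, and $\one$ is the vector of ones. We often use the fact that two comparable vectors with the same sum are equal.

A \textbf{problem} is a triple $(N,c,E)$ with claims $c\in\mathbb{R}^N_+$ and endowment $0\le E\le c(N)$.\footnote{We admit the trivial case $c=0$, so that reduced problems are always defined.} An \textbf{allocation} is a vector $x$ with $0\le x\le c$ and $x(N)=E$. Agent $i$ is \textbf{rationed} if $x_i<c_i$. A \textbf{(standard) rule} $R$ selects an allocation for each problem. For instance, the proportional rule selects a multiple of $c$, and the constrained equal-awards rule selects an allocation of the form $\min\{c,\lambda\one\}$.

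We consider the same fourteen axioms as GMMS. Each is required wherever the problems involved are defined. We call the first seven \textbf{basic}.
\begin{enumerate}\itemsep0pt
\item \textbf{Equal treatment of equals}: $c_i=c_j$ implies $R_i=R_j$.
\item \textbf{Order preservation in gains}: $c_i\ge c_j$ implies $R_i\ge R_j$.
\item \textbf{Anonymity}: permuting claims within $N$ permutes awards accordingly.
\item \textbf{Scale invariance}: $R(N,\rho c,\rho E)=\rho R(N,c,E)$ for $\rho>0$.
\item \textbf{Continuity}: $R$ is continuous in $(c,E)$.
\item \textbf{Securement}: $R_i\ge\min\{c_i,E\}/|N|$.
\item \textbf{Resource monotonicity}: $R$ is nondecreasing in $E$.
\item \textbf{Population monotonicity}: $R_M(N,c,E)\le R(M,c_M,E)$ for $M\subset N$.
\item \textbf{Consistency}: if $x=R(N,c,E)$ and $M\subset N$, then $x_M=R(M,c_M,x(M))$.
\item \textbf{Claims monotonicity}: $R_i$ is nondecreasing in $c_i$.
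\item \textbf{Composition up}: if $0<E'<E$ and $x=R(N,c,E')$, then $R(N,c,E)=x+R(N,c-x,E-E')$.
\item \textbf{Composition down}: if $E'>E$ and $x=R(N,c,E')$, then $R(N,c,E)=R(N,x,E)$.
\item \textbf{Order preservation in losses}: $c_i\ge c_j$ implies $c_i-R_i\ge c_j-R_j$.
\item \textbf{Self-duality}: $R(N,c,c(N)-E)=c-R(N,c,E)$.
\end{enumerate}
A rule is \textbf{regular} if it is consistent and resource monotonic. The proportional, constrained equal-awards, constrained equal-losses and Talmud rules are regular. A resource monotonic rule is continuous in $E$, as no award can rise by more than the endowment does.

\subsection{Historical claims problems}

A \textbf{history} $h$ for $N$ is a finite sequence of claims vectors $c^{(t)}$ and allocations $x^{(t)}$, with $0\le x^{(t)}\le c^{(t)}$. Let $\Delta^c=\sum_tc^{(t)}$ and $\Delta^x=\sum_tx^{(t)}$, and call $\Delta=\Delta^c-\Delta^x$ the \textbf{arrears}. Every $\Delta\in\mathbb{R}^N_+$ arises from the one-period history with $c^{(1)}=\Delta+\one$ and $x^{(1)}=\one$. This is the history we mean when only $\Delta$ is specified.

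A \textbf{historical problem} $(N,c,E,h)$ is a problem together with a history. A \textbf{general rule} $S$ selects for each of them an allocation of $(N,c,E)$. An \textbf{operator} $\Lambda$ maps each standard rule $R$ to a general rule $\Lambda(R)$. Given $R$ and $(N,c,E,h)$, we write
\[
a=c+\Delta\qquad\text{and}\qquad r=R(N,a,E)
\]
for the \textbf{history-adjusted claims} (denoted $\widetilde c$ by GMMS) and the \textbf{tentative awards}.

The axioms extend to general rules in the way that GMMS state or use them. In equal treatment of equals, the two agents must also have the same $\Delta^c$ and the same $\Delta^x$. In both order preservation axioms, the premise becomes $c_i\ge c_j$, $\Delta^c_i\ge\Delta^c_j$ and $\Delta^x_i\le\Delta^x_j$. In anonymity, scale invariance and continuity, the history (of a fixed length) is permuted, scaled or perturbed along with the claims. In population monotonicity and consistency, it is restricted to $M$. In the other axioms, it is held fixed. An operator \textbf{preserves} an axiom on a class of rules if $\Lambda(R)$ satisfies it for each $R$ in the class that does. When no class is mentioned, we mean all rules.

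We say that $S$ is an \textbf{admissible extension} of $R$ if the next two conditions hold in each historical problem. The first is taken from GMMS.

\medskip
\textbf{Present boundedness}. If $r_i\ge c_i$, then $S_i(N,c,E,h)=c_i$.

\textbf{Faithfulness}. If $r\le c$, then $S(N,c,E,h)=r$.
\medskip

An operator $\Lambda$ is \textbf{admissible} if $\Lambda(R)$ is an admissible extension of $R$, for each $R$. Both conditions follow from the lower bound
\begin{equation}\label{eq:lb}
S(N,c,E,h)\ge\min\{c,r\}.
\end{equation}

\section{The direct approach}

\subsection{Path operators}

A \textbf{path} from $r$ to $a$ is a continuous nondecreasing map $p$, from a compact interval to $\mathbb{R}^N$, that starts at $r$ and ends at $a$.

\medskip
\textbf{Path operators}. For each rule $R$ and each problem $(N,a,E)$, fix a path $p$ from $R(N,a,E)$ to $a$. For each $(N,c,E,h)$ with history-adjusted claims $a$, let
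\[
\Lambda(R)(N,c,E,h)=\min\{c,p(\lambda)\},
\]
with $\lambda$ chosen so that the coordinates add up to $E$.

\begin{proposition}\label{prop:def}
Path operators are well defined and satisfy \eqref{eq:lb}. In particular, they are admissible.
\end{proposition}

\begin{proof}
The sum of the coordinates of $\min\{c,p(\lambda)\}$ is continuous in $\lambda$. It starts at a value at most $r(N)=E$ and ends at $c(N)\ge E$, so a suitable $\lambda$ exists. Two suitable values give comparable vectors with the same sum, and hence the same allocation. Finally, $p(\lambda)\ge r$ gives \eqref{eq:lb}.
\end{proof}

The \textbf{historical operator} of GMMS is the path operator with $p(\lambda)=\min\{a,r+\lambda\one\}$:
\begin{equation}\label{eq:phi}
\Phi(R)(N,c,E,h)=\min\{c,R(N,a,E)+\lambda\one\}.
\end{equation}
If $R$ is regular, its own path of awards, for endowments between $E$ and $a(N)$, is another path from $r$ to $a$. This suggests the following path operator.

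\medskip
\textbf{Continuation operator}. If $R$ is regular, let
\begin{equation}\label{eq:psi}
\Psi(R)(N,c,E,h)=\min\{c,R(N,a,\lambda)\}.
\end{equation}
Otherwise, let $\Psi(R)=\Phi(R)$.
\medskip

In each of \eqref{eq:phi} and \eqref{eq:psi}, all values $\lambda\in[0,a(N)]$ that make the coordinates add up to $E$ give the same allocation.

To illustrate, take the proportional rule with $c=(4,10,30)$, $\Delta=(36,0,0)$ and $E=24$. The tentative awards are $(12,3,9)$. The historical operator selects $(4,7,13)$, so the arrears of agent 1 alter the proportions between two agents who have none. The continuation operator selects $(4,5,15)$.

To handle rules that are population monotonic but not regular, we need one more construction. It pays the endowment out over a unit interval of time, in the manner of the simultaneous eating procedure of \cite{BM}.

Let $R$ be population monotonic, and let $(N,c,E,h)$ have $E>0$. (If $E=0$, all awards are zero.) For each $A\subseteq N$ with $a(A)>0$, define the \emph{speeds} $v(A)\in\mathbb{R}^A_+$ by
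\[
v(A)=\begin{cases}R(A,a_A,E)&\text{if }a(A)\ge E,\\[2pt] E\,a_A/a(A)&\text{if }a(A)\le E.\end{cases}
\]
Both expressions equal $a_A$ when $a(A)=E$. The speeds add up to $E$, and
\begin{equation}\label{eq:speed}
v_i(B)\le v_i(A)\qquad\text{whenever } i\in A\subseteq B.
\end{equation}
If $a(A)\ge E$, this is population monotonicity. If $a(B)\le E$, it is immediate. In the remaining case, $v_i(B)\le a_i\le v_i(A)$.

\medskip
\textbf{Gradual extension}. Start from $x(0)=0$. At time $t$, let $A(t)=\{i:x_i(t)<c_i\}$ be the set of \emph{active} agents. Each active agent $i$ is paid at speed $v_i(A(t))$, and the others are not paid. Let $\Theta(R)(N,c,E,h)=x(1)$.
\medskip

The active set can only shrink, so the process has finitely many linear stages. At time $t<1$, the amount paid is $tE<c(N)$, so some agent is active and $a(A(t))>0$. Thus $x(1)$ is a well-defined allocation. By \eqref{eq:speed}, an active agent is paid at a speed of at least $v_i(N)=r_i$. Hence $\Theta(R)$ satisfies \eqref{eq:lb}.

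Combining the constructions, we obtain the admissible operator
\[
\Omega(R)=\begin{cases}\Theta(R)&\text{if $R$ is population monotonic and not regular,}\\ \Psi(R)&\text{otherwise.}\end{cases}
\]

\subsection{Preservation of axioms}

We first state what can be preserved. In the proofs, we drop the population and the history from the notation when they are clear.

\begin{theorem}\label{thm:preserve}
The operator $\Omega$ preserves the seven basic axioms and population monotonicity. On regular rules, where it coincides with $\Psi$, it also preserves consistency, claims monotonicity and composition up.
\end{theorem}

\begin{proof}
\emph{Step 1: the basic axioms, for \eqref{eq:phi} and \eqref{eq:psi}.} Write either formula as $\min\{c,q(\lambda)\}$. In each item, we assume that $R$ satisfies the axiom in question.
\begin{itemize}
\item \emph{Equal treatment of equals and order preservation in gains.} The premise of the latter gives $c_i\ge c_j$ and $a_i\ge a_j$. Hence $q_i(\lambda)\ge q_j(\lambda)$, and the awards are ordered in the same way. For the former, replace inequalities with equalities.

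\item \emph{Anonymity and scale invariance.} In the permuted problem, the same $\lambda$ gives the permuted allocation. In the scaled problem, $\rho\lambda$ gives the scaled allocation.

\item \emph{Continuity.} Along a convergent sequence of historical problems, the parameters $\lambda^k$ are bounded. Along any subsequence on which they converge, say to $\lambda$, the allocations converge to the vector $\min\{c,q(\lambda)\}$ of the limit problem. This vector adds up to $E$, so it is the allocation selected there.

\item \emph{Securement.} By \eqref{eq:lb}, agent $i$ receives at least $\min\{c_i,\min\{a_i,E\}/|N|\}$, which is at least $\min\{c_i,E\}/|N|$.

\item \emph{Resource monotonicity.} In \eqref{eq:psi}, $q$ is nondecreasing and does not depend on $E$. So the allocations for two endowments are comparable, which suffices. In \eqref{eq:phi}, $\lambda$ solves $\sum_i\min\{c_i-r_i,\lambda\}=0$. When $E$ rises, $r$ weakly rises and the left side weakly falls. The new $\lambda$ can thus be taken at least as large as the old one, and no award falls.
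\end{itemize}

\emph{Step 2: regular rules.} Let $R$ be regular and $S=\Psi(R)$. By Step 1, $S$ is resource monotonic.
\begin{itemize}
\item \emph{Consistency.} Let $x=\min\{c,z\}$ be the selected allocation, with $z=R(N,a,\lambda)$. As $R$ is consistent, $x_M=\min\{c_M,R(M,a_M,z(M))\}$. This vector has the form \eqref{eq:psi} and adds up to $x(M)$. So it equals $S(M,c_M,x(M))$.

\item \emph{Population monotonicity.} With $x$ as above, $x_M=S(M,c_M,x(M))\le S(M,c_M,E)$.

\item \emph{Claims monotonicity.} Let $R$ be claims monotonic. Raise $c_i$ to $c'_i$, and mark the new data with primes. Write $x=\min\{c,z\}$ and $x'=\min\{c',z'\}$, where $z=R(N,a,\lambda)$ and $z'=R(N,a',\lambda')$. Suppose that $x'_i<x_i$. Then $x'_j>x_j$ for some $j\ne i$. Agent $i$ is rationed at $x'$ and agent $j$ at $x$, so
\[
z'_i=x'_i<x_i\le z_i\qquad\text{and}\qquad z_j=x_j<x'_j\le z'_j.
\]
Let $M=\{i,j\}$ and $w=R(M,a'_M,z(M))$. By consistency, $z_M=R(M,a_M,z(M))$. Claims monotonicity then gives $w_i\ge z_i$, and hence $w_j\le z_j$. Thus $w_i>z'_i$ and $w_j<z'_j$. But $z'_M=R(M,a'_M,z'(M))$, so this contradicts resource monotonicity.

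\item \emph{Composition up.} Let $R$ satisfy composition up, and let $E'<E$, $x=S(c,E')$ and $y=S(c,E)$. Let $M$ be the set of agents rationed at $x$, which is nonempty. Outside $M$, we have $x_i=y_i=c_i$, so $y(M)-x(M)=E-E'$. By \eqref{eq:psi} and consistency of $R$,
\[
x_M=R(M,a_M,x(M))\qquad\text{and}\qquad y_M=\min\{c_M,R(M,a_M,F)\}
\]
for some $F\ge y(M)>x(M)$. Composition up of $R$ (a trivial identity if $x(M)=0$) gives
\[
y_M-x_M=\min\{c_M-x_M,\;R(M,a_M-x_M,F-x(M))\}.
\]
By \eqref{eq:psi}, the right side is $S(M,c_M-x_M,E-E')$. In the problem $(N,c-x,E-E',h)$, agents outside $M$ claim and receive nothing. Consistency of $S$ thus yields $y-x=S(N,c-x,E-E')$.
\end{itemize}

\emph{Step 3: the gradual extension.} Let $R$ be population monotonic.
\begin{itemize}
\item \emph{Population and resource monotonicity.} Consider two processes, $x$ on $N$ and $x'$ on $N'\supseteq N$, with the same present claims on $N$. Suppose that their speeds satisfy $v'_i(B)\le v_i(A)$ whenever $i\in A\subseteq N$ and $A\subseteq B\subseteq N'$. We claim that $x'_N(t)\le x(t)$ for all $t$.

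Split $[0,1]$ into finitely many intervals on which both active sets are constant, and suppose that the claim holds at the start of one of them. On that interval, the active set of $x$ is contained in that of $x'$. Its members are therefore paid at least as fast in $x$ as in $x'$. The other members of $N$ are already fully honored in $x$. So the claim holds throughout the interval, and it follows by induction.

By \eqref{eq:speed}, the claim gives population monotonicity. If $R$ is also resource monotonic, each $v(A)$ is nondecreasing in $E$. The claim then applies with $N'=N$ and a smaller endowment in the primed process, which gives resource monotonicity.

\item \emph{Equal treatment of equals and order preservation in gains.} Equal agents are paid at equal speeds and become inactive together. Now let $c_i\ge c_j$ and $a_i\ge a_j$. Either $i$ ends up with $c_i\ge c_j$, or he is always active and is always paid at least as fast as $j$.

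\item \emph{Anonymity, scale invariance and securement.} If $a(A)\ge E$, population monotonicity implies that $v(A)$ is the restriction to $A$ of $R(N,(a_A,0_{N\setminus A}),E)$. So, if $R$ is anonymous, permuting the agents permutes all speeds, and hence the process. If $R$ is scale invariant, scaling the data scales the process. Securement follows from \eqref{eq:lb}, as in Step 1.

\item \emph{Continuity.} Let $R$ be continuous, and take historical problems converging to $(N,c,E,h)$. The case $E=0$ is trivial, so let $E>0$. The processes $x^k(\cdot)$ have a common Lipschitz constant. Hence any subsequence has a further subsequence along which the successive active sets $A_1,\dots,A_m$ are fixed, the switching times converge to $0=t_0\le\dots\le t_m=1$, and $x^k(\cdot)$ converges uniformly to some $y(\cdot)\le c$.

Suppose that $t_{s-1}<t_s$. On $[t_{s-1},t_s]$, the set $A_s$ receives $(t_s-t_{s-1})E>0$ under $y$. Thus $a(A_s)>0$, and the speeds converge to $v(A_s)$. On this interval, $y$ therefore has slope $v(A_s)$ on $A_s$ and equals $c$ elsewhere. For $t\in[t_{s-1},t_s)$, let $B=\{i:y_i(t)<c_i\}\subseteq A_s$. As $y\le c$, the members of $A_s\setminus B$ have slope zero. So $v(A_s)$ adds up to $E$ over $B$ and, by \eqref{eq:speed}, coincides with $v(B)$ there. It follows that $y$ is the process of the limit problem, which proves continuity.\qedhere
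\end{itemize}
\end{proof}

The next result shows that neither list in Theorem \ref{thm:preserve} can be enlarged. On regular rules, the continuation operator cannot be improved upon even for a single rule.

\begin{theorem}\label{thm:limits}
Let $\Lambda$ be an admissible operator.
\begin{itemize}
\item[(a)] $\Lambda$ preserves none of order preservation in losses, self-duality and composition down, even on regular rules.
\item[(b)] On the class of all rules, $\Lambda$ preserves none of claims monotonicity, composition up and consistency.
\item[(c)] If $R$ is regular, each of the fourteen axioms that $\Lambda(R)$ satisfies is also satisfied by $\Psi(R)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $S=\Lambda(R)$.

(a) Let $R$ be the proportional rule, which satisfies the three axioms. Let $c=(3,3)$ and $\Delta=(6,0)$, so that $\Delta^c=(7,1)$ and $\Delta^x=(1,1)$. By faithfulness, $S(c,E)=(3E/4,E/4)$ for $E\le4$.
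\begin{itemize}
\item \emph{Order preservation in losses.} At $E=4$, the losses are $(0,2)$. The axiom requires agent 1 to lose at least as much as agent 2.
\item \emph{Self-duality.} The axiom requires $S(c,3)=c/2$, but $S(c,3)=(9/4,3/4)$.
\item \emph{Composition down.} We have $S(c,4)=(3,1)$. By faithfulness, $S((3,1),2)=(9/5,1/5)$, which differs from $S(c,2)=(3/2,1/2)$.
\end{itemize}

(b) For each axiom, we give a rule $R$ that satisfies it, and suppose that $S$ does too. We reach a contradiction with $N=\{1,2,3\}$ and $\Delta=(1,0,0)$.
\begin{itemize}
\item \emph{Claims monotonicity.} Let $R$ honor claims one by one, from the largest to the smallest, with ties broken by index. Make one exception. If $N=\{1,2,3\}$, $E=2$ and all claims are at least 2, then agent 2 receives 1 if agent 3 claims at least 3, and 0 otherwise; agent 3 receives 1 if agent 2 claims at least 3, and 0 otherwise; and agent 1 receives the rest.

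This rule is claims monotonic. Outside the exceptional region, a higher claim can only improve an agent's rank. Inside it, his award does not depend on his claim. And an agent who enters it by raising his claim was receiving nothing.

By faithfulness, $S((1,3,2),2)=(1,0,1)$ and $S((1,2,3),2)=(1,1,0)$. By claims monotonicity, agents 2 and 3 receive nothing when $c=(1,2,2)$ and $E=2$. Agent 1 then receives more than his claim.

\item \emph{Composition up.} Let $R$ be proportional on all other populations. On $N$, agents 1 and 2 form a block, which divides its share proportionally. The block has priority over agent 3 if the claim of agent 2 is three times that of agent 1. Otherwise, agent 3 has priority over the block. A first instalment either exhausts both claims of the block or multiplies them by a common positive factor. Hence $R$ satisfies composition up.

Let $c=(0,3,3)$. As $R((1,3,3),4)=(1,3,0)$, present boundedness gives $S(c,4)=(0,3,1)$. By composition up, $x=S(c,2)\le(0,3,1)$, so $x_3\le1\le x_2$. Then $R(c-x+\Delta,2)=(0,0,2)\le c-x$, and faithfulness gives $S(c-x,2)=(0,0,2)$. Composition up now yields $S_3(c,4)\ge2$, a contradiction.

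\item \emph{Consistency.} Let $R$ serve the classes $\{1\},\{2,3\},\{4\},\{5\},\dots$ in this order. When agents 2 and 3 are both present and jointly receive $F$, agent 2 has priority if $F\le1$, and agent 3 has priority if $F>1$. This rule is consistent, as the division within a class depends only on its claims and its total award.

Let $c=(0,1,2)$ and $E=2$. Then $r=(1,1,0)$, so $S$ selects $(0,1,1)$ by present boundedness. In the reduced problem of agents 2 and 3, faithfulness requires $(0,2)$, a contradiction.
\end{itemize}

(c) With $\Delta=0$, faithfulness makes $S$ coincide with $R$. So $R$ satisfies each axiom that $S$ satisfies, and Theorem \ref{thm:preserve} settles eleven of the axioms. It remains to treat the three in (a).

No admissible extension is self-dual. Indeed, let $a=(2,2)$ and $E=1$, and choose $i$ with $r_i>0$. Give agent $i$ the present claim $r_i$, and the other agent $2-r_i$. Present boundedness awards $r_i$ to agent $i$, whereas self-duality awards him $r_i/2$.

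For the other two axioms, we lift from two agents, in the sense of \cite{HT}. All admissible extensions of $R$ agree on two-agent problems, because either faithfulness applies or present boundedness fixes one of the two awards. So, if $S$ satisfies either axiom, $T=\Psi(R)$ satisfies it for two agents. For order preservation in losses, consistency of $T$ gives the conclusion at once.

For composition down, let $E'>E$, $x=T(c,E')$, $y=T(c,E)$ and $w=T(x,E)$. Note that $y\le x$. If $y\ne w$, there is a pair $M=\{i,j\}$ with $y_i<w_i$ and $y_j>w_j$. Consistency and two-agent composition down give $y_M=T(M,x_M,y(M))$; this is trivial if $y_M=x_M$. Consistency also gives $w_M=T(M,x_M,w(M))$. By resource monotonicity, $y_M$ and $w_M$ are comparable, a contradiction.
\end{proof}

GMMS show by example that the historical operator can lose population monotonicity and consistency. We now show how rarely it keeps them. Call $R$ a \textbf{head-start rule} if there are numbers $b_i(t,E)\in[0,t]$, for $i\in\mathbb{N}$ and $t,E\ge0$, such that in each problem $\sum_{i\in N}b_i(c_i,E)\le E$ and, for some $\lambda\ge0$,
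\[
R_i(N,c,E)=\min\{c_i,\,b_i(c_i,E)+\lambda\}\qquad\text{for all }i\in N.
\]

\begin{theorem}\label{thm:rigid}
For each rule $R$, the general rule $\Phi(R)$ is population monotonic if and only if $R$ is a head-start rule. If $R$ satisfies equal treatment of equals, the following are equivalent: $\Phi(R)$ is population monotonic; $\Phi(R)$ is consistent; $R$ is the constrained equal-awards rule. In that case, $\Phi(R)$ does not depend on the history.
\end{theorem}

\begin{proof}
Let $R$ be a head-start rule. As $c\le a$, formula \eqref{eq:phi} reduces to $\min\{c_i,b_i(a_i,E)+\nu\}$, for a common $\nu\ge0$. When new agents arrive, the incumbents' awards keep this form, and their sum does not rise. So none of these awards rises. For $b\equiv0$, this shows that $\Phi(R)$ is the constrained equal-awards rule applied to present claims, which is consistent and independent of the history.

Conversely, suppose that $\Phi(R)$ is population monotonic or consistent. Let $(N,a,E)$ be a problem, and let $(N',a',E)$ be obtained from it by adding agents. Consider the historical problem in which the members of $N$ have present claims $a$ and no arrears, while each newcomer $j$ has present claim zero and arrears $a'_j$. The newcomers receive nothing. By either axiom, $N$ then receives what it would receive alone, namely $R(N,a,E)$. Hence
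\begin{equation}\label{eq:star}
R(N,a,E)=\min\{a,\,R_N(N',a',E)+\lambda\one\}\qquad\text{for some }\lambda\ge0.
\end{equation}
In particular, $R$ is population monotonic.

Let $b_i(t,E)$ be the infimum of $i$'s award over all problems with endowment $E$ in which he claims $t$. These numbers obey the bounds required of head starts. Fix $(N,a,E)$ and $\varepsilon>0$, and write $b_i=b_i(a_i,E)$. For each $i\in N$, choose a problem with endowment $E$, on some population $N^i$, in which $i$ claims $a_i$ and receives at most $b_i+\varepsilon$. Let $K$ be a set of more than $E/\varepsilon$ agents, disjoint from $N$ and from every $N^i$, each of whom claims $E+1$. We refer to the resulting problems by their populations.

Apply \eqref{eq:star} to $\{i\}\cup K\subseteq N^i\cup K$. Each member of $K$ is rationed, and so receives at least $\lambda$ in the smaller problem. Thus $\lambda\le E/|K|<\varepsilon$. With population monotonicity, this gives
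\[
b_i\le R_i(N\cup K)\le R_i(\{i\}\cup K)\le R_i(N^i\cup K)+\varepsilon\le R_i(N^i)+\varepsilon\le b_i+2\varepsilon.
\]
Now apply \eqref{eq:star} to $N\subseteq N\cup K$, where we may take $\lambda\le a(N)$. Let $\varepsilon\to0$ along a sequence on which this $\lambda$ converges. In the limit, $R(N,a,E)=\min\{a,b+\lambda\one\}$, so $R$ is a head-start rule.

Finally, under equal treatment of equals, an agent receives at most $E/m$ when $m$ agents have his claim. Hence $b\equiv0$, and $R$ is the constrained equal-awards rule.
\end{proof}

\section{The axiomatic approach}

We now consider axioms on an operator $\Lambda$, each required for every rule $R$. Given a historical problem, let $x=\Lambda(R)(N,c,E,h)$, and call $x_i-r_i$ the \emph{adjustment} of agent $i$. The axioms of GMMS can be stated as follows.

\medskip
\textbf{Balanced treatment}. All rationed agents have the same adjustment.

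\textbf{Non-arbitrariness}. If $r_i<x_i=c_i$, the adjustment of $i$ is at most that of any rationed agent.
\medskip

Both compare amounts received by different agents. Our two axioms do not.

\medskip
\textbf{Clean slate}. If $\Delta=0$, then $\Lambda(R)(N,c,E,h)=R(N,c,E)$.
\medskip

Call two historical problems \emph{equivalent} if they have the same population, endowment and history-adjusted claims. For equivalent problems $P$ and $Q$, write $P\prec Q$ if, under $\Lambda(R)$, some agent who is rationed in $P$ receives strictly more in $Q$. Nothing in his present claim prevented him from receiving more in $P$, so he can say that a more generous standard was applied in $Q$. The second axiom asks that such statements never contradict each other.

\medskip
\textbf{Ordinal balance}. There is no cycle $P_1\prec P_2\prec\dots\prec P_m\prec P_1$.
\medskip

GMMS derive present boundedness from their two axioms. Our axioms give the stronger bound \eqref{eq:lb}.

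\begin{lemma}\label{lem:lb}
An operator that satisfies clean slate and ordinal balance satisfies \eqref{eq:lb}.
\end{lemma}

\begin{proof}
Let $x$ be the allocation selected in $P=(N,c,E,h)$. Let $P_0$ be an equivalent problem without arrears. Its present claims are $a$ and, by clean slate, its allocation is $r$. If $x_i<\min\{c_i,r_i\}$ for some $i$, then $P\prec P_0$. As $x(N)=r(N)$, there is also $j$ with $r_j<x_j\le a_j$. Agent $j$ is rationed in $P_0$, so $P_0\prec P$. This is a cycle.
\end{proof}

The second lemma rests on the familiar idea of fixing a variable at a violated bound and solving again for the others \citep[e.g.,][]{BH}.

\begin{lemma}\label{lem:unique}
Each rule has at most one consistent admissible extension.
\end{lemma}

\begin{proof}
We show that two such extensions agree, by induction on $|N|$. This is clear for one agent. If $r\le c$, both select $r$. Otherwise, $r_i>c_i$ for some $i$, and both award him $c_i$. By consistency, the other awards are those selected in one and the same reduced problem on $N\setminus\{i\}$, where the extensions agree.
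\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
An operator satisfies clean slate and ordinal balance if and only if it is a path operator. Moreover:
\begin{itemize}
\item[(a)] A path operator satisfies balanced treatment if and only if it is the historical operator.
\item[(b)] Let $\Lambda$ be a path operator or, more generally, an admissible operator, and let $R$ be regular. Then $\Lambda(R)$ is consistent if and only if $\Lambda(R)=\Psi(R)$.
\end{itemize}
\end{theorem}

\begin{proof}
A path operator is faithful, so it satisfies clean slate. Equivalent problems share the same path $p$. For each of them, $P$, let $x^P$ be the allocation selected and fix a parameter $\lambda_P$ that gives it. If agent $i$ witnesses $P\prec Q$, then
\[
p_i(\lambda_P)=x^P_i<x^Q_i\le p_i(\lambda_Q),
\]
so $\lambda_P<\lambda_Q$. Hence there are no cycles.

Conversely, let $\Lambda$ satisfy both axioms. Fix $R$ and $(N,a,E)$, and let $\mathcal{P}$ be the corresponding set of equivalent problems. We argue as in revealed preference theory \citep{Richter}. The transitive closure of $\prec$ is a strict partial order on $\mathcal{P}$, and every strict partial order extends to a strict linear order \citep{Szpilrajn}. Let $<^*$ be such an extension. For $P\in\mathcal{P}$, define
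\[
z^P_i=\max\Big\{r_i,\ \sup_{Q\le^*P}x^Q_i\Big\}\qquad\text{for all }i\in N.
\]
Then $r\le z^P\le a$, and $z^P\le z^Q$ whenever $P<^*Q$. We claim that, if $c$ is the vector of present claims in $P$,
\begin{equation}\label{eq:rep}
x^P=\min\{c,z^P\}.
\end{equation}
If $x^P_i=c_i$, this follows from $z^P_i\ge x^P_i$. Suppose that $x^P_i<c_i$. Lemma \ref{lem:lb} gives $r_i\le x^P_i$. Also, $x^Q_i\le x^P_i$ for each $Q\le^*P$, as otherwise $P\prec Q$. Thus $z^P_i=x^P_i$, which proves \eqref{eq:rep}.

Let $Z$ be the closure of $\{z^P:P\in\mathcal{P}\}\cup\{r,a\}$. It is compact, and any two of its elements are comparable. So the map $z\mapsto z(N)$ is injective on $Z$. Its image $I$ is a compact subset of $[E,a(N)]$ that contains both endpoints. Let $p$ be the inverse of this map on $I$, and extend $p$ affinely across each gap of $I$. Then $p$ is nondecreasing and runs from $r$ to $a$. The coordinates of $p(\lambda)$ add up to $\lambda$, so $p$ is also continuous. As $p$ passes through every $z^P$, \eqref{eq:rep} shows that $\Lambda$ is a path operator.

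(a) By \eqref{eq:phi}, $\Phi$ satisfies balanced treatment. Conversely, let a path operator satisfy this axiom, and let $x=\min\{c,p(\lambda)\}$ be the allocation it selects in some problem. If nobody is rationed, there is only one allocation. Otherwise, let $j$ be rationed and $\mu=x_j-r_j\ge0$. By balanced treatment, $x_k=r_k+\mu$ for each rationed $k$. To obtain $x=\min\{c,r+\mu\one\}$, we need only exclude that $x_i=c_i>r_i+\mu$ for some $i$.

Suppose that there is such an $i$. By continuity, there is $\lambda'<\lambda$ with $r_i+\mu<p_i(\lambda')<c_i$. Move $c'$ along the segment from $c$ to $\max\{c,r\}$. The sum of the coordinates of $\min\{c',p(\lambda')\}$ is at most $E$ at the start, and at least $r(N)=E$ at the end. So it equals $E$ for some $c'$, with $c\le c'\le a$. In the equivalent problem with present claims $c'$ and arrears $a-c'$, the operator selects $\min\{c',p(\lambda')\}$. There, $i$ is rationed and his adjustment exceeds $\mu$. As $p_j(\lambda')\le x_j<c_j\le c'_j$, agent $j$ is also rationed, and his adjustment is at most $\mu$. This contradicts balanced treatment.

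(b) By Proposition \ref{prop:def} and Theorem \ref{thm:preserve}, $\Psi(R)$ is a consistent admissible extension of $R$. By Lemma \ref{lem:unique}, it is the only one.
\end{proof}

Theorem \ref{thm:main} contains the characterization of GMMS, because their axioms imply ours. To see this, suppose that somebody is rationed in $P$, and let $\mu_P$ be the common adjustment of the rationed agents. By non-arbitrariness, every adjustment is at most $\max\{\mu_P,0\}$. As adjustments add up to zero, $\mu_P\ge0$. Set $\mu_P=\infty$ if nobody is rationed. Then $P\prec Q$ implies $\mu_P<\mu_Q$, which gives ordinal balance. Without arrears, all adjustments are nonnegative, and hence zero, which gives clean slate. Our pair of axioms is strictly weaker than theirs, since $\Psi\ne\Phi$.

The two axioms are also independent. The operator that replaces every rule with constrained equal awards, applied to present claims, satisfies ordinal balance but not clean slate. The operator $\Lambda(R)(N,c,E,h)=R(N,c,E)$ satisfies clean slate. It violates \eqref{eq:lb} in the example used for Theorem \ref{thm:limits}(a), so it violates ordinal balance.

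Finally, under equal treatment of equals, regularity is exactly the condition that part (b) needs. \cite{Young} derived resource monotonicity from symmetry, consistency and continuity by replicating agents. We borrow the replication idea, with admissibility taking the place of continuity.

\begin{theorem}\label{thm:converse}
A rule that satisfies equal treatment of equals has a consistent admissible extension if and only if it is regular.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem \ref{thm:preserve}. Let $S$ be a consistent admissible extension of $R$. Problems without arrears show that $R$ is consistent. For resource monotonicity, it suffices to prove that $r=R(N,a,E)\le r'=R(N,a,E')$ whenever $0<E<E'\le\min\{2E,a(N)\}$. Indeed, the case $E=0$ is trivial, and larger increases can be made in finitely many such steps.

Suppose that $r'_i<r_i$ for some $i$. Give each agent a twin with the same claim, and let the endowment be $2E$. By equal treatment of equals, $R$ awards a total of $E$ to $N$. By consistency, it then awards $r_j$ to each $j\in N$, and hence also to his twin.

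Now take these to be the history-adjusted claims of a historical problem, with the following present claims. Agent $i$ claims $r_i$, each other $j\in N$ claims $a_j$, and the twin of each $j\in N$ claims $\theta r_j$, where $\theta=(2E-E')/E\in[0,1)$. As $r'\le c_N$, present claims add up to at least $E'+\theta E=2E$, so the problem is well defined.

By present boundedness, $S$ fully honors agent $i$ and all the twins. Thus $N$ receives $E'$ in total. By consistency and faithfulness, $N$ receives $r'$. So agent $i$ receives $r'_i<r_i=c_i$, a contradiction.
\end{proof}

\section{Final remarks}

We have placed the historical operator in a family characterized by two weaker axioms. For a regular rule, that family contains exactly one consistent extension, in which the rule itself decides how the amount released by the caps is shared. The extension is easy to compute. For the proportional rule it awards $\min\{c_i,\lambda a_i\}$, and for constrained equal losses it awards $\min\{c_i,\max\{0,a_i-\lambda\}\}$.

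The results also sort the axioms that the historical operator loses into three groups. Population monotonicity can be preserved on all rules. Consistency, claims monotonicity and composition up can be preserved on regular rules, but no admissible operator preserves them on all rules. Self-duality, composition down and order preservation in losses are lost by every admissible operator, already for the proportional rule.

Two questions remain open here. The operator $\Omega$ is defined by cases, and it would be useful to have a single natural formula with the same properties. We also do not know exactly which rules have a consistent admissible extension when equal treatment of equals is dropped, although Lemma \ref{lem:unique} shows that such an extension is always unique.

\end{document}
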